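# The Diameters of Random Interval Graphs under Fixed Orders of Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The customers in a busy period of the $M/M/1$ system form an interval graph, two being adjacent if they are in the system together. We ask how the diameter of this graph depends on the service discipline. Suppose that the busy period has $n$ customers, and that the customers and the server search a row of waiting stations in the same order. We show that the diameter then has mean $\frac12\log n+O(1)$ and variance $(\delta-\frac12)\log n+O(1)$, where $\delta$ is the Euler–Gompertz constant, and that it obeys a Gaussian local limit law. For service in order of arrival, in random order and in reverse order of arrival, the mean is of order $\sqrt n$, $\sqrt n/\log n$ and $1$, respectively. We also show that, among all fixed orders in which the server might search, the customers' own order maximizes the diameter and minimizes the sum of any convex function of the waiting times, in every busy period.

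**Keywords:** Queueing theory, interval graphs, diameter, singularity analysis.

**Subject Classification:** 60K25, 05C80, 90B22

## 1. Introduction

The object of this paper is to find out how a search algorithm affects the shape of a random interval graph. We work with the $M/M/1$ system, with arrival rate $\lambda<1$ and service rate $1$. The graph of a busy period has a vertex for each customer, and an edge for each pair of customers who are present at the same time.

Eschenfeldt, Gross and Pippenger [E1], continuing work of Pippenger [P], observed that this graph depends on the service discipline. They analyzed two parameters that do not: the number $N$ of vertices and the chromatic number $K$. In a separate part of their paper they introduced a discipline based on searching. There are waiting stations $\mathcal W_1,\mathcal W_2,\ldots$. A customer who must wait takes the lowest vacant station, and the server always takes its next customer from the lowest occupied station. They later [E2] named this discipline "fixed order of search" (FOS) and found the moments of its waiting time. (The same rule governs the "carrier with seat numbers" used by Mucciconi, Sasada, Sasamoto and Suda [M] to study the box-ball system.)

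The two parts of [E1] together suggest a question that does not seem to have been considered: what graph does the search produce? We shall measure the graph by its diameter $D$. We compare FOS with first-come-first-served (FCFS), random order of service (ROS) and last-come-first-served (LCFS), all without preemption. We write $\mathrm{Ex}_n$, $\mathrm{Var}_n$ and $\Pr_n$ for conditioning on $N=n$, which removes the dependence on $\lambda$. As $n\to\infty$, the four disciplines give four different orders of growth:

$$\mathrm{Ex}_n[D_{\rm FCFS}]\sim\sqrt{\pi n},\tag{1.1}$$

$$\mathrm{Ex}_n[D_{\rm ROS}]\sim\frac{2\sqrt{\pi n}}{\log n},\tag{1.2}$$

$$\mathrm{Ex}_n[D_{\rm FOS}]=\tfrac12\log n+c_1+o(1),\tag{1.3}$$

$$\mathrm{Ex}_n[D_{\rm LCFS}]\to\tfrac{11}3,\tag{1.4}$$

where $c_1$ is a constant. Formulas (1.1) and (1.4) follow easily from classical facts about trees and lattice paths, and are included for comparison.

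The closest earlier work on distances is that of Bassino, Bouvel, Féray, Gerin and Pierrot [B1]. They found the scaling limit, at scale $\sqrt n$, of a uniformly random unit interval graph. The graphs produced by FCFS are unit interval graphs, but those produced by the other three disciplines generally are not.

Our principal task is the analysis of FOS. Let

$$\delta=\int_0^\infty\frac{e^{-t}\,dt}{1+t}=0.5963\ldots$$

be the Euler–Gompertz constant, and put $\kappa=\delta-\frac12$. We shall show that

$$\mathrm{Var}_n[D_{\rm FOS}]=\kappa\log n+c_2+o(1)\tag{1.5}$$

for a constant $c_2$, and that, uniformly over integers $d$,

$$\Pr\nolimits_n[D_{\rm FOS}=d]=\frac1{\sqrt{2\pi\kappa\log n}}\exp\left(-\frac{(d-\frac12\log n)^2}{2\kappa\log n}\right)+O\left(\frac1{\log n}\right).\tag{1.6}$$

Behind these results is a formula that covers all the cumulants. Define

$$\varphi(\alpha)=\int_0^\infty\frac{t\,e^{-t}\,dt}{(1+t)^\alpha},$$

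and let $\theta(z)$ be the analytic solution of $z\,\varphi(\theta)=1$ with $\theta(1)=0$. We shall show that there is an analytic function $\Phi$, with $\Phi(1)=1$, such that

$$\mathrm{Ex}_n\bigl[z^{D_{\rm FOS}}\bigr]=n^{\theta(z)/2}\bigl(\Phi(z)+o(1)\bigr)\tag{1.7}$$

uniformly in a complex neighborhood of $z=1$.

Informally, a shortest path from the first customer to the last visits stations whose indices grow by nearly independent factors $1+X$, where $X$ has density $te^{-t}$. The indices must reach order $\sqrt n$, and $\log(1+X)$ happens to have mean exactly $1$.

Our second task is to compare FOS with other searches. Keep the rule for arriving customers, but give the server an arbitrary fixed total order on the stations, and let it choose the occupied station that comes first in that order. We call the result a *fixed-order discipline*. The natural order gives FOS, and its reverse gives LCFS. Kingman [K2] and Tambouratzis [T] showed that FCFS and LCFS respectively minimize and maximize the variance of the waiting time. In [E2], FOS is presented as an attempt to do better than LCFS with a fixed order. We shall show that no fixed order does better than FOS.

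Let $U(a,b)$ be the number of customers who wait throughout the time interval $[a,b]$. For every fixed-order discipline, and every realization of the arrival and departure times,

$$U(a,b)\ge U_{\rm FOS}(a,b)\qquad\text{for all }a\le b.\tag{1.8}$$

It follows that in every busy period

$$D\le D_{\rm FOS}\qquad\text{and}\qquad\sum f(W)\ge\sum f(W_{\rm FOS}),\tag{1.9}$$

where $f$ is any convex function and the sums run over the waiting times of the customers. Thus (1.3) gives the largest mean diameter attainable with a fixed order. Likewise, the equilibrium variance $\mathrm{Var}[W_{\rm FOS}]\sim(8-4\zeta(2))/(1-\lambda)^3$ found in [E2] is the smallest attainable with a fixed order.

Finally, we remove the conditioning on $N$. As $\lambda\to1$,

$$\mathrm{Ex}[D_{\rm FCFS}]\sim\log\frac1{1-\lambda},\qquad \mathrm{Ex}[D_{\rm ROS}]\sim\log\log\frac1{1-\lambda},\tag{1.10}$$

whereas for any fixed-order discipline every moment of $D$ remains bounded.

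We prove (1.8) and (1.9) in Section 2, treat FOS in Sections 3 and 4, and treat the other three disciplines in Section 5.

## 2. Distances and Orders of Search

We attach service times to positions in the order of service, so that all disciplines have the same arrival and departure times. Consider a busy period with $n$ customers, and let $Q$ be the number waiting, not counting the one in service. The first arrival and the last departure leave $Q$ unchanged. The other transitions take $Q$ along a *Dyck path*, with $n-1$ up-steps and $n-1$ down-steps, which starts and ends at $0$ and never goes below $0$. The visits to $0$ cut this path into *arches*.

Each path has probability $p^{n-1}q^n$, where $p=\lambda/(1+\lambda)$ and $q=1/(1+\lambda)$. Thus, given $N=n$, the path is uniformly distributed, and

$$\Pr[N=n]=C_{n-1}\,p^{n-1}q^n,\qquad C_n=\frac1{n+1}\binom{2n}n\sim\frac{4^n}{\sqrt\pi\,n^{3/2}}.\tag{2.1}$$

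We begin with the usual greedy description of distances in an interval graph. Number the departures $1,\ldots,n$, and let $Y_t$ be the number of customers left in the system by departure $t$. Let $R(t)$ be the number of the last departure made by a customer who arrived before departure $t$. Then $R$ is non-decreasing, and

$$R(t)\ge t+Y_t,\tag{2.2}$$

with equality for FCFS.

Consider the customer who makes departure $t$. By induction on $j$, the sojourns of the customers within distance $j$ of this one cover an interval that ends with departure $R^j(t)$, where $R^j$ is the $j$-th iterate. The distance to a customer who arrives later is therefore $1+j$, where $j\ge0$ is least such that departure $R^j(t)$ follows that arrival. This distance is greatest for the first departure and the last arrival. Writing $r_j=R^j(1)$, we obtain for $n\ge2$

$$D=1+\min\{j:\text{no arrival in the busy period follows departure }r_j\}.\tag{2.3}$$

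We call the passage from $r_j$ to $r_{j+1}$ a *hop*, and let $H=\min\{j:r_j=n\}$ be the number of hops. The customer who makes departure $r_j$ is the $j$-th *leader*. For $1\le j\le H$, we say that this leader is *designated* at departure $r_{j-1}$. If $H\ge2$, the last leader arrives after departure $r_{H-2}$, since otherwise $r_{H-1}=n$. Hence, for $n\ge2$,

$$D=\begin{cases}H+1,&\text{if an arrival follows the last designation,}\\ H,&\text{otherwise.}\end{cases}\tag{2.4}$$

Since $R$ is non-decreasing, a discipline with a pointwise larger function $R$ cannot have a larger $D$ or $H$.

We turn to the proof of (1.8). Let $Z_k$ be the number of occupied stations among $\mathcal W_1,\ldots,\mathcal W_k$ under FOS. As noted in [E2] and [M], $Z_k$ changes according to the rule

$$Z_k\mapsto\min\{Z_k+1,k\}\ \text{ at an up-step},\qquad Z_k\mapsto\max\{Z_k-1,0\}\ \text{ at a down-step}.\tag{2.5}$$

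Fix a fixed-order discipline and times $a<b$, which we may take not to be times of transitions. Call the customers waiting at time $a$ *old*. Their number does not depend on the discipline. Suppose that the given discipline takes $x\ge1$ old customers into service by time $b$. We must show that FOS takes at least $x$.

Let the last of these $x$ customers be taken at time $b_0$. Let $P$ consist of this customer's station and all stations that precede it in the server's order. Let $X$ be the number of occupied stations in $P$ under the given discipline. Then $X$ is positive from $a$ until $b_0$, when it falls to $0$. While $X$ is positive, the server chooses only stations in $P$. It follows that $X(a)=x$.

Let $a_0$ be the last time before $a$ at which $X$ rose from $0$. During $[a_0,b_0]$, every down-step decrements $X$. Every up-step increments $X$, unless the arriving customer takes a station outside $P$. We call such an up-step a *leak*.

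First, we claim that at a leak $X$ is as large as it has been since $a_0$. Suppose the customer takes $\mathcal W_j\notin P$. No station outside $P$ has been vacated since $a_0$, so $\mathcal W_j$ has been vacant all that time, and no arriving customer has gone beyond it. Since $P$ was empty just before $a_0$, all the stations of $P$ occupied since then lie below $\mathcal W_j$. All of these are occupied at the leak, which proves the claim.

Next, let $k$ be the maximum of $X$ on $[a_0,a]$. We claim that $Z_k(a)\ge x$. The inequality $Z_k\ge X$ holds just before $a_0$. It is preserved until time $a$ by (2.5), because $X$ falls at every down-step, rises by at most $1$ at an up-step, and does not exceed $k$. This proves the second claim.

If there is no leak between $a$ and $b_0$, then $Q$ has a net decrease of $x$ in this interval, so every discipline takes at least $x$ old customers. Otherwise, consider the last leak in this interval. By the first claim $X\ge k$ at that time, so from then until $b_0$ the down-steps outnumber the up-steps by at least $k$. By (2.5), $Z_k$ must vanish at some time in $(a,b_0]$. By then FOS has taken all the old customers from the first $k$ stations, and by the second claim there are at least $x$ of them. This proves (1.8).

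For $t\le u<n$, we have $R(t)>u$ exactly when some customer waits from just before departure $t$ until just before departure $u$. Thus (1.8) gives $R\ge R_{\rm FOS}$, and so $D\le D_{\rm FOS}$. Furthermore, for the customers of one busy period and any $c\ge0$,

$$\sum(W-c)^+=\int U(a,a+c)\,da.$$

Thus FOS minimizes each of these sums, and the sum for $c=0$ does not depend on the discipline. On any finite set of non-negative numbers, a convex function agrees with an affine function plus a non-negative combination of the functions $(W-c)^+$. This completes the proof of (1.9). Taking expectations and dividing by $\mathrm{Ex}[N]$ gives the comparison of equilibrium variances.

## 3. Generating Functions

In this section and the next, the discipline is FOS. We shall derive an exact expression for

$$G(z,s)=\sum_{n\ge1}C_{n-1}\,s^{2n-2}\,\mathrm{Ex}_n[z^D],$$

and then continue it analytically. We need three observations.

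First, of two customers waiting together, the one at the higher station is served later. Each new leader is therefore the customer at the highest station occupied just before the designating departure.

Second, during an arch, the index of the highest occupied station equals the maximum $m$ that $Q$ has so far attained in that arch. Indeed, a customer takes $\mathcal W_j$ only if this makes $Q\ge j$, so no station above $\mathcal W_m$ has been used. Thus $\mathcal W_1,\ldots,\mathcal W_m$ are all occupied when $Q$ first reaches $m$. Until $Q$ reaches $m+1$, station $\mathcal W_m$ can be vacated only by a step that makes $Q=0$.

Third, suppose that $Q$ has just reached $k+1$ for the first time in an arch, so that $Z_k=k$. By (2.5), the number $k-Z_k$ then equals the distance of $Q$ below its running maximum, until this distance reaches $k$. That is the moment at which the customer at $\mathcal W_k$ enters service.

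We say that a *stage of type $k$* begins when the current leader is at $\mathcal W_k$ and $Q$ reaches $k+1$ for the first time in the arch. The customer in service at the start of an arch is always a leader. We therefore regard the server as station $\mathcal W_0$, so that the first step of each arch begins a stage of type $0$.

In a stage of type $k$, the running maximum rises by some amount $l\ge0$ before $Q$ falls $k$ below it. (If $k=0$, then $l=0$.) The leader then enters service, some number $g\ge0$ of customers arrive, and the leader departs. The value $y$ of $Q$ and the index $m$ of the new leader's station are now

$$y=l+g,\qquad m=l+1+\max\{k,g\}.\tag{3.1}$$

We have $0\le y<m$. After this, either $Q$ reaches $0$ before $m+1$ and the arch ends, or $Q$ reaches $m+1$ first and a stage of type $m$ begins.

Give each step the weight $s$, and write

$$s=\frac1{2\cosh h},\qquad [k]=\frac{\sinh kh}{\sinh h},$$

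with $[k]=k$ when $h=0$. The paths from $y$ that first leave the interval $(0,k)$ at $k$ have generating function $[y]/[k]$. Those that first leave it at $0$ have generating function $[k-y]/[k]$. (These are the gambler's-ruin formulas; see Feller [F1, Ch. XIV].)

We cut a stage at its successive maxima, as Lehoczky [L] does for diffusions. Each of the $l$ rises contributes $[k]/[k+1]$, and the fall contributes $1/[k+1]$. Thus the part of the stage up to the leader's departure has generating function

$$\omega_k(l,g)=\left(\frac{[k]}{[k+1]}\right)^l\frac{s^{g+1}}{[k+1]},$$

where $0^0=1$.

Let $w_k$ be the generating function for paths from the start of a stage of type $k$ to the end of the arch, with $z$ marking designations. Let $v_k$ be the part of $w_k$ from paths with no up-step after the last designation. With $y$ and $m$ as in (3.1), we have

$$\begin{aligned}w_k&=z\sum_{l,g\ge0}\omega_k(l,g)\left(\frac{[m+1-y]}{[m+1]}+\frac{[y]}{[m+1]}\,w_m\right),\\ v_k&=z\sum_{l,g\ge0}\omega_k(l,g)\left(s^y+\frac{[y]}{[m+1]}\,v_m\right).\end{aligned}\tag{3.2}$$

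Decomposing a Dyck path into arches and using (2.4), we obtain

$$G(z,s)=1+\frac{s\bigl(z\,w_0+(1-z)\,v_0\bigr)}{1-s\,w_0}.\tag{3.3}$$

We abbreviate (3.2) as $w=z(b+Aw)$ and $v=z(b^*+Av)$, where $A=A(h)$ is a strictly upper triangular matrix. Sorting paths by their number of stages gives

$$w=\sum_{j\ge0}z^{j+1}A^jb,\qquad v=\sum_{j\ge0}z^{j+1}A^jb^*.\tag{3.4}$$

By a *term* $T(h)$ we shall mean the product of $\omega_k(l,g)$ with one of the three factors $[m+1-y]/[m+1]$, $s^y$ and $[y]/[m+1]$. Let $\|A\|$ be the supremum over $k$ of the sum of the absolute values of the terms in row $k$ of $A$.

We first bound $\|A\|$ for $|s|\le\frac12$. At $h=0$, $\omega_k$ is the distribution of two independent geometric variables $l$ and $g$, with means $k$ and $1$. With probability at least $\frac14$ we have $g=0$ and $l\le k$, and then $y/(m+1)\le\frac12$. Every term is a power series in $s$ with non-negative coefficients, so

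$$\|A\|\le\tfrac78\qquad\text{for }|s|\le\tfrac12.\tag{3.5}$$

Next we go beyond this disk near $s=\frac12$. For $u=\xi+i\eta\ne0$ with $|\arg u|\le\pi/3$, we have

$$\mathrm{Re}(u\coth u)=\frac{\xi\sinh2\xi+\eta\sin2\eta}{\cosh2\xi-\cos2\eta}>0.$$

Positivity is clear if $|\eta|\le\pi/2$, and otherwise $\xi\sinh2\xi\ge2\eta^2/3>|\eta|$. In this sector the left side tends to $1$ as $u\to0$ and to $\infty$ as $u\to\infty$. It is therefore at least some constant $c\in(0,1]$.

Let $h$ be small, with $|\arg h|\le\pi/3$. Integrating $\frac{d}{dt}\log|\sinh th|\ge c/t$ gives $|[j]/[k]|\le(j/k)^c$ for $0\le j<k$. We also have $|s|\le\frac23$ and $|[k]|\ge k/4$, the latter because $|\sinh u|\ge\mathrm{Re}\,u$. Hence every term satisfies

$$|T(h)|\le4\mu_k(l,g),\qquad \mu_k(l,g)=\frac{e^{-cl/(k+1)}}{k+1}\left(\frac23\right)^g.\tag{3.6}$$

The sum of $\mu_k$ over $l$ and $g$ is bounded independently of $k$.

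By Cauchy's estimate, $T'(h)=O(\mu_k/|h|)$ for small $h$ with $|\arg h|\le7\pi/24$. If $|\arg h|\le\pi/4$, then $|s|\le\frac12$, because $|\cosh h|^2=1+\sinh^2(\mathrm{Re}\,h)-\sin^2(\mathrm{Im}\,h)$. Rotating $h$ through a further angle $\varepsilon$ changes $\|A\|$ by $O(\varepsilon)$. By (3.5), we therefore have $\|A\|\le\frac9{10}$ in a sector

$$\Sigma=\{h:0<|h|<\varepsilon,\ |\arg h|<\pi/4+\varepsilon\}.$$

Fix $z_0\in(1,\frac{10}9)$. The series (3.4) then converge to analytic functions that are bounded uniformly in $k$, $h\in\Sigma$ and $|z|\le z_0$.

The same is true near any point $s_0\ne\pm\frac12$ with $|s_0|=\frac12$. Near such a point we may take $h$ analytic in $s$, with real part bounded below by a positive constant. Then $[k]/[k+1]\to e^{-h}$ uniformly as $k\to\infty$, while $|[k]/[k+1]|\le k/(k+1)$ at $s_0$. Thus in a neighborhood of $s_0$ all these ratios have modulus at most some $\rho<1$, and every term is $O(\rho^l(2/3)^g)$. Cauchy's estimate and (3.5) again give $\|A\|\le\frac9{10}$ in a smaller neighborhood.

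We now compare $h\in\Sigma$ with $h=0$. We claim that

$$T(h)-T(0)=O\bigl((m+1)^2|h|^2\,\mu_k(l,g)\bigr).\tag{3.7}$$

If $(m+1)|h|>1$, this follows from (3.6), which holds also at $h=0$. Otherwise, we use the fact that $\log(\sinh u/u)$ vanishes at $0$ and has derivative $O(|u|)$ for $|u|\le1$. Between $0$ and $h$, the logarithm of $([k]/[k+1])^l$ changes by $O(l(k+1)|h|^2)$. That of each remaining factor changes by $O((m+1)^2|h|^2)$. (Terms that vanish identically may be ignored.) Since $k,l\le m$, this proves (3.7).

Put

$$\gamma=b(h)-b(0)+\bigl(A(h)-A(0)\bigr)w(h),\qquad u_k=\sum_{j\ge0}z^j\bigl(A(0)^j\bigr)_{0,k}.$$

Then $w(h)-w(0)=z\gamma+zA(0)\bigl(w(h)-w(0)\bigr)$. Iterating this identity, and summing (3.6) and (3.7) over $l$ and $g$, we obtain

$$w_0(h)-w_0(0)=z\sum_{k\ge0}u_k\gamma_k,\qquad \gamma_k=O\bigl(\min\{1,(k+1)^2|h|^2\}\bigr).\tag{3.8}$$

The same formulas hold for $v$, with $b^*$ in place of $b$. Since $|u_k(z)|\le u_k(z_0)$, and the latter sequence is summable, $w_0(h)\to w_0(0)$ uniformly in $z$.

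Finally, $w_0(0)=1$ when $z=1$, because the symmetric random walk is recurrent. Taking $z_0$ close enough to $1$, we have $|sw_0|\le\frac34$ for $|s|\le\frac12$. After shrinking the regions above, we have $|sw_0|\le\frac78$ in them as well. Since $G$ is even in $s$, we may regard it as a function of

$$x=4s^2=1-\tanh^2h.$$

By (3.3) and compactness, $G$ is analytic and bounded for $|z|<z_0$ and $x$ in a domain

$$\Delta=\{x:|x|<1+\varepsilon',\ x\ne1,\ |\arg(1-x)|<\pi/2+\varepsilon'\},\qquad\varepsilon'>0.\tag{3.9}$$

## 4. Asymptotic Formulas

We shall now prove (1.7), (1.3), (1.5) and (1.6). We first estimate $u_k$ for large $k$. We then use (3.8) to find the singularity of $G$, and finally extract coefficients. In the first of these steps, $A$ denotes $A(0)$.

We have $u_0=1$ and

$$u_m=z\sum_{0\le k<m}u_kA_{k,m}\qquad(m\ge1),\tag{4.1}$$

with $A_{0,m}=O(2^{-m})$. For $1\le k<m$, the terms of $A_{k,m}$ with $g\le k$ sum to

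$$\frac{m-k-2^{-k-1}(m+1)}{(k+1)(m+1)}\left(\frac k{k+1}\right)^{m-k-1}.$$

Since $k/(k+1)\ge\frac12$, the terms with $g>k$ sum to at most $(m/k)\,2^{-k}\bigl(k/(k+1)\bigr)^{m-k-1}$. Now $\log(1+1/k)$ equals $1/k+O(1/k^2)$ and is at least $1/(2k)$. Therefore

$$A_{k,m}=\frac1k\,\psi\!\left(\frac mk\right)+O\!\left(\frac{e^{-m/(3k)}}{k^2}\right),\qquad \psi(t)=\left(1-\frac1t\right)e^{1-t}.\tag{4.2}$$

For a function $f$ on $[1,\infty)$, we define the Mellin transform $\hat f(\alpha)=\int_1^\infty f(t)\,t^{1-\alpha}\,dt$. Then $\hat\psi=\varphi$. The function $\varphi$ is entire, with $\varphi(0)=1$, and $|\varphi(\alpha)|<1$ at all other points with $\mathrm{Re}\,\alpha\ge0$. Since $\psi(1)=0$, two integrations by parts show that $\varphi(\alpha)=O(|\alpha|^{-2})$ as $|\alpha|\to\infty$ in vertical strips. Integration by parts also gives

$$\varphi'(0)=-\int_0^\infty e^{-t}\,dt=-1,\qquad\varphi''(0)=2\int_0^\infty e^{-t}\log(1+t)\,dt=2\delta.$$

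Hence $\theta(z)$ is well defined near $z=1$, and

$$\theta(e^\tau)=\tau+\kappa\tau^2+O(\tau^3).\tag{4.3}$$

We begin with a crude bound on $u_k$. By (4.2), $\sum_mA_{k,m}m^{3/4}\sim\varphi(\frac14)\,k^{3/4}$ as $k\to\infty$. Reduce $z_0$ so that $z_0\varphi(\frac14)<1$. Take absolute values in (4.1), multiply by $m^{3/4}$ and sum over $m\le M$. The resulting sum is at most $O(1)$ plus a fixed fraction, less than $1$, of itself. Thus

$$\sum_{k\ge1}|u_k|\,k^{3/4}=O(1)\tag{4.4}$$

uniformly for $|z|\le z_0$.

Put $f(t)=u_{\lfloor t\rfloor}$, and define $E(t)$ by

$$f(t)=z\int_1^tf(r)\,\psi(t/r)\,\frac{dr}r+E(t).\tag{4.5}$$

If $\lfloor r\rfloor=k<m=\lfloor t\rfloor$, then $\psi(t/r)/r$ differs from $\psi(m/k)/k$ by an error of the same order as that in (4.2). If $\lfloor r\rfloor=m$, it is $O(m^{-2})$. Using (4.1) and (4.4), we find

$$E(t)=O\Bigl(2^{-m}+\sum_{1\le k\le m}|u_k|\,k^{-2}e^{-m/(3k)}\Bigr)=O(t^{-11/4}),$$

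because $k^{-11/4}e^{-m/(3k)}=O(m^{-11/4})$. Thus $\hat E$ is analytic and bounded for $\mathrm{Re}\,\alpha\ge-\frac12$.

On the line $\mathrm{Re}\,\alpha=\frac14$, equation (4.5) transforms into $\hat f=z\varphi\hat f+\hat E$. The function $f-E$ is continuous, and its transform is integrable on this line. Mellin inversion therefore gives

$$f(t)-E(t)=\frac1{2\pi i}\int_{1/4-i\infty}^{1/4+i\infty}\frac{z\,\varphi(\alpha)\,\hat E(\alpha)}{1-z\varphi(\alpha)}\,t^{\alpha-2}\,d\alpha.\tag{4.6}$$

By the properties of $\varphi$ listed above, there is an $\eta\in(0,\frac14)$ such that the only zero of $1-\varphi$ in the strip $-\eta\le\mathrm{Re}\,\alpha\le\frac14$ is the simple zero at $0$. Let $\Omega$ be a sufficiently small disk about $1$. For $z\in\Omega$, Rouché's theorem shows that the only zero of $1-z\varphi$ in this strip is a simple zero at $\theta=\theta(z)$, with $|\theta|\le\eta/2$. Moreover, $1-z\varphi$ is bounded away from $0$ on the edges of the strip. Moving the contour to the left edge, we obtain

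$$u_k=a(z)\,k^{\theta-2}+O(k^{-2-\eta})\tag{4.7}$$

uniformly for $z\in\Omega$, with $a(z)$ bounded.

If instead $|z|=1$ and $z\ne1$, then $1-z\varphi$ has no zero with $\mathrm{Re}\,\alpha\ge0$. On any closed arc of the unit circle that omits $1$, compactness allows us to move the contour to some line $\mathrm{Re}\,\alpha=-\eta'$, with $0<\eta'<\frac14$, without meeting a pole. Uniformly on such an arc,

$$u_k=O(k^{-2-\eta'}).\tag{4.8}$$

We turn to the singularity of $G$. Substituting (4.7) into (3.8) shows that $w_0(h)-w_0(0)$ and $v_0(h)-v_0(0)$ are $O(|h|^{1-\mathrm{Re}\,\theta})$. Since $s=\frac12+O(h^2)$, formula (3.3) gives

$$G(z,s)-G(z,\tfrac12)=O\bigl(|h|^{1-\mathrm{Re}\,\theta}\bigr)\tag{4.9}$$

uniformly for $z\in\Omega$ and $h\in\Sigma$. We claim that for each $z\in\Omega$ there is a number $B(z)$ such that

$$G(z,s)-G(z,\tfrac12)=h^{1-\theta}\bigl(B(z)+o(1)\bigr)\tag{4.10}$$

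as $h\to0$ in any narrower sector.

To prove this, we first take $h$ real. Call a uniformly bounded family of vectors, indexed by $h>0$, *convergent* if for every $\xi>0$ its $k$-th component has a limit as $h\to0$ and $kh\to\xi$. Write each sum over $l$ in (3.2) as an integral over $r>0$, with $l=\lfloor r(k+1)\rfloor$. For fixed $r$ and $g$, we have

$$(k+1)\,\omega_k(l,g)\to2^{-g-1}\frac\xi{\sinh\xi}\,e^{-r\xi\coth\xi},\qquad yh\to r\xi,\qquad mh\to(1+r)\xi.$$

The three factors that multiply $\omega_k$ therefore have limits too. The same is true if the terms are evaluated at $0$ rather than $h$, the first limit then being $2^{-g-1}e^{-r}$.

By (3.6) and dominated convergence, $b(h)$ and $b(0)$ are convergent, and both $A(h)$ and $A(0)$ map convergent families to convergent families. Since (3.4) converges uniformly, $w(h)$ is convergent, and hence so is $\gamma$. Let $\gamma(\xi)$ denote its limit. Writing the sum in (3.8) as an integral with $k=\lceil\xi/h\rceil$, and using (4.7), we obtain

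$$h^{\theta-1}\sum_{k\ge0}u_k\gamma_k\to a(z)\int_0^\infty\xi^{\theta-2}\gamma(\xi)\,d\xi.$$

Here the integrands are dominated by a multiple of $\min\{\xi^{-1/4},\xi^{-7/4}\}$, and the summand with $k=0$ is negligible. The same argument applies to $v$, so (3.3) yields (4.10) for real $h$.

By (4.9), the function $F(h)=h^{\theta-1}\bigl(G(z,s)-G(z,\frac12)\bigr)$ is analytic and bounded in $\Sigma$. Vitali's theorem, applied to the functions $F(th)$ as $t\downarrow0$, extends its limit to every narrower sector. This proves (4.10).

To extract coefficients, we use the following result.

*Proposition:* (Flajolet and Odlyzko [F2]; see also Flajolet and Sedgewick [F3, Chs. VI and IX].) Let $F$ be analytic in a domain $\Delta$ of the form (3.9), and let $\beta$ be real. If $|F(x)|\le M|1-x|^\beta$ in $\Delta$, then the coefficient of $x^n$ in $F$ is $O(Mn^{-\beta-1})$, where the implied constant depends only on $\Delta$ and on a bound for $|\beta|$. If $F(x)=o(|1-x|^\beta)$ as $x\to1$ in $\Delta$, then this coefficient is $o(n^{-\beta-1})$. For complex $\beta$, the coefficient of $x^n$ in $(1-x)^\beta$ is $n^{-\beta-1}\bigl(1/\Gamma(-\beta)+o(1)\bigr)$.

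We have $h\sim(1-x)^{1/2}$, and the coefficient of $x^{n-1}$ in $G$ is $4^{1-n}C_{n-1}\mathrm{Ex}_n[z^D]$. By (2.1), (4.9) and the proposition, the analytic functions $n^{-\theta(z)/2}\,\mathrm{Ex}_n[z^D]$ are uniformly bounded in $\Omega$. By (4.10), they converge at each point to

$$\Phi(z)=\frac{\sqrt\pi\,B(z)}{\Gamma\bigl((\theta(z)-1)/2\bigr)}.$$

Vitali's theorem shows that $\Phi$ is analytic and that the convergence is uniform in a smaller disk. All these functions equal $1$ at $z=1$, so $\Phi(1)=1$. This proves (1.7).

For small complex $\tau$ we may take logarithms:

$$\log\mathrm{Ex}_n[e^{\tau D}]=\tfrac12\,\theta(e^\tau)\log n+\log\Phi(e^\tau)+o(1).$$

The error term is analytic and uniformly small, so its derivatives at $\tau=0$ are also $o(1)$. Differentiating once and twice, and using (4.3), we obtain (1.3) and (1.5).

It remains to prove (1.6). Write $L=\log n$. For real $\tau$ with $|\tau|\le\tau_0$, where $\tau_0$ is a small constant, the last formula gives

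$$\mathrm{Ex}_n[e^{i\tau D}]=e^{i\tau L/2-\kappa\tau^2L/2}+O\bigl((|\tau|+|\tau|^3L)\,e^{-\kappa\tau^2L/4}\bigr).$$

The integral of this error term is $O(1/L)$. For $\tau_0\le|\tau|\le\pi$, we use (4.8) in place of (4.7). The right side of (4.9) becomes $O(|h|^{1+\eta'})$, and the proposition gives $\mathrm{Ex}_n[e^{i\tau D}]=O(n^{-\eta'/2})$. Substituting both estimates into

$$\Pr\nolimits_n[D=d]=\frac1{2\pi}\int_{-\pi}^\pi\mathrm{Ex}_n[e^{i\tau D}]\,e^{-i\tau d}\,d\tau$$

and extending the Gaussian integral to the whole line yields (1.6).

## 5. Classical Disciplines

We begin with FCFS. Following Kendall [K1], regard the customers who arrive during a customer's service as that customer's children. Departure $r_j$ is then the last departure of generation $j$, so by (2.3) the diameter is the height of the family tree. This construction is a bijection between Dyck paths of length $2n-2$ and plane trees with $n$ vertices. Walking around the tree gives a second such bijection, under which the height becomes $\max Q=K-1$.

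Thus, given $N$, the diameter $D_{\rm FCFS}$ has exactly the distribution of $K-1$. Formula (1.1) is now the result of de Bruijn, Knuth and Rice [B2] that the mean height of a plane tree with $n$ vertices is asymptotic to $\sqrt{\pi n}$.

For the other two disciplines, we need the expected number of $t$ with $Y_t=y\ge1$. These $t$ correspond to the down-steps from level $y$. A Dyck path with one such step marked decomposes into $y$ up-steps, $y$ down-steps and $2y+1$ arbitrary Dyck paths. By the standard formula for powers of the Catalan generating function, there are $\frac{2y+1}{2n-1}\binom{2n-1}{n-1-y}$ marked paths. Hence

$$\mathrm{Ex}_n\bigl[\#\{t:Y_t=y\}\bigr]=(2y+1)\binom{2n-1}{n-1-y}\Big/\binom{2n-1}{n-1}\le2y+1.\tag{5.1}$$

Under LCFS, the first customer to arrive in an arch is the last of that arch to be served. Thus each arch contains one designation, at its first down-step. By (5.1) with $y=1$, we have $\mathrm{Ex}_n[H]=3(n-1)/(n+1)\to3$. By (2.4), $D=H+1$ unless the last arch consists of a run of up-steps followed by a run of down-steps. This exception has probability

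$$\sum_{1\le g<n}C_{n-1-g}/C_{n-1}\to\sum_{g\ge1}4^{-g}=\tfrac13,$$

the summands being at most $2^{1-g}$. This proves (1.4).

For ROS, we shall compare the numbers of hops under both FCFS and ROS with

$$S=\sum_{1\le t<n}\frac1{Y_t}.$$

(The use of such a sum to measure distances in unit interval graphs appears in [B1].) Fix $0<\varepsilon<\frac1{20}$, and let $S'$ be the part of $S$ with $Y_t\le n^{(1-\varepsilon)/2}$. By (5.1), and because the summands with $Y_t>\sqrt n$ total at most $\sqrt n$,

$$\mathrm{Ex}_n[S]\le4\sqrt n,\qquad\mathrm{Ex}_n[S']\le3n^{(1-\varepsilon)/2}.\tag{5.2}$$

Given $N=n$, the numbers of arrivals in the successive service intervals are distributed as independent geometric variables of mean $1$, conditioned on an event whose probability has order $n^{-3/2}$. By Chernoff's bound, the following therefore hold with probability $1-O(n^{-2})$:

$$Y_{t+1}-Y_t+1\le\log^2n,\qquad Y_t\le n^{1/2+\varepsilon},\qquad |Y_u-Y_t|\le n^{1/4+2\varepsilon}\ \text{ if }|u-t|\le n^{1/2+2\varepsilon},\tag{5.3}$$

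for all indices between $1$ and $n$. Since $H$ and $S$ are at most $n$, events of probability $O(n^{-2})$ may be neglected, and we assume (5.3).

Give the hop from $t$ to $R(t)$ the *weight* $\sum_{t\le u<R(t)}1/Y_u$, so that the weights of the hops sum to $S$. Call the hop *low* if $Y_t<n^{1/2-\varepsilon}$, and *high* otherwise. Call it *short* if $R(t)-t\le n^{1/2+2\varepsilon}$. For large $n$, three facts follow from (5.3) under any discipline.

First, there are at most $S'\log^2n$ low hops. Indeed, by (2.2) a low hop covers the $Y_t$ indices $t\le u<t+Y_t$. For each of these $Y_u\le Y_t\log^2n$, so together they contribute at least $1/\log^2n$ to $S'$. Second, the short low hops have total weight at most $S'$. Third, a short high hop has weight $(1+o(1))(R(t)-t)/Y_t$, uniformly in $t$.

Under FCFS every hop is short, and $R(t)-t=Y_t$. These facts and (5.2) therefore give

$$\mathrm{Ex}_n|H_{\rm FCFS}-S|=o(\sqrt n).\tag{5.4}$$

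Now consider a hop from $t$ under ROS. We condition on the path and on the server's choices before departure $t$, which determine whether a hop starts at $t$. We have $R(t)>t+l$ exactly when one of the $Y_t$ waiting customers is passed over at each of the departures $t,\ldots,t+l-1$. For a given customer this has probability

$$\pi_l=\prod_{t\le u<t+l}(1-1/Y_u).$$

By (5.3) and the union bound, a low hop fails to be short with probability at most $n\exp(-n^{3\varepsilon}/3)$.

For a high hop, take $l=\lceil aY_t\log n\rceil$, with $a>0$ fixed. Then (5.3) gives $t+l<n$ and $\pi_l=n^{-a+o(1)}$. Two given customers are both passed over with probability $\prod(1-2/Y_u)\le\pi_l^2$. The number passed over thus has mean $Y_t\pi_l$, and variance at most its mean.

We apply Markov's inequality with $a=\frac12+2\varepsilon$ and Chebyshev's inequality with $a=\frac12-2\varepsilon$. They show that, with conditional probability $1-O(n^{-\varepsilon/2})$, the weight of the hop is within $3\varepsilon\log n$ of $\frac12\log n$. Call a high hop with this property *regular*. We also apply Markov's inequality with $a=10$. Apart from an event of probability $O(n^{-2})$, every hop is then short, and every high hop has weight at most $11\log n$.

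By (2.2) we have $H_{\rm ROS}\le H_{\rm FCFS}$, so by (1.1) the expected number of irregular high hops is $O(n^{(1-\varepsilon)/2})$. Thus the low and irregular hops change $\frac12H_{\rm ROS}\log n-S$ by $o(\sqrt n)$ in mean absolute value. For each regular hop, the weight differs from $\frac12\log n$ by at most $9\varepsilon$ times the weight. Using (5.2), we conclude that

$$\mathrm{Ex}_n\left|\tfrac12H_{\rm ROS}\log n-S\right|\le36\varepsilon\sqrt n+o(\sqrt n).$$

Since $\varepsilon$ is arbitrary, (2.4) and (5.4) now give

$$\mathrm{Ex}_n\left|\tfrac12D_{\rm ROS}\log n-D_{\rm FCFS}\right|=o(\sqrt n).$$

Together with (1.1), this proves (1.2).

Finally, let $\lambda\to1$, and put $x=4pq$, so that $1-x=(1-\lambda)^2/(1+\lambda)^2$. Averaging (1.1) and (1.2) over the distribution (2.1) yields

$$\mathrm{Ex}[D_{\rm FCFS}]\sim\frac12\sum_{n\ge1}\frac{x^n}n,\qquad \mathrm{Ex}[D_{\rm ROS}]\sim\sum_{n\ge2}\frac{x^n}{n\log n},$$

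from which (1.10) follows. For a fixed-order discipline and $1<z<z_0$, inequality (1.9) gives

$$\mathrm{Ex}[z^D]\le q\,G(z,\sqrt{pq})\le G(z,\tfrac12)<\infty.$$

This bound does not depend on $\lambda$, so every moment of $D$ remains bounded.

## 6. Conclusion

The order of growth of the waiting-time variance in heavy traffic groups ROS with FCFS, and FOS with LCFS (see [E2]). The diameter of the interval graph separates all four. We have shown that the constants $c_1$ and $c_2$ exist, but we have not evaluated them.

The arguments for (1.8) and (1.9), and the description of the leaders in Section 3, make no use of the exponential distribution. It is therefore natural to ask whether the coefficients $\frac12$ and $\delta-\frac12$ persist for general light-tailed interarrival and service times. We leave this question open.
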